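# The optimal accuracy of streaming Tucker approximation for a given number of contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential multilinear Nyström algorithm of Bucci and Hashemi reads a tensor through $2r+\ell$ contractions, where $r$ is the rank and $\ell$ the oversampling. We determine the best accuracy that any one-pass algorithm can guarantee, with probability tending to one, from $(\alpha+o(1))r$ contractions. The result is asymptotic: the order $d\ge3$ is fixed, $r\to\infty$, the mode size $n$ satisfies $n/r\to\infty$, and the output has multilinear rank $O(r)$. The squared error is measured against the rank-$r$ HOSVD bound. The optimal constant is given by a min–max formula involving Marchenko–Pastur laws, and we prove matching lower and upper bounds. For $1<\alpha\le2$ it equals $1+1/(\alpha-1)$ and is attained by spending almost all contractions on one mode. For $\alpha>2$ that design is no longer optimal. To leading order, reaching the constant $1$ takes between $3r$ and $4r$ contractions in one pass, against $r$ in two passes.

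## 1. Introduction

A Tucker approximation of an order-$d$ tensor $\mathcal A\in\mathbb R^{n\times\dots\times n}$ has the form $\widehat{\mathcal A}=\mathcal C\times_{k=1}^dU_k$, with a small core $\mathcal C$ and tall factors $U_k$. The usual benchmark at multilinear rank $(r,\dots,r)$ is the error bound of the truncated HOSVD [1],
$$
\Delta_r(\mathcal A)^2=\sum_{k=1}^d\sum_{i>r}\sigma_i(\mathcal A_k)^2 ,
$$
which lies between the best squared error and $d$ times that error. We study the ratio
$$
\rho=\|\mathcal A-\widehat{\mathcal A}\|_F^2\,/\,\Delta_r(\mathcal A)^2\qquad(0/0:=0).
$$

For dense tensors and dense sketching matrices, the leading cost of a streaming algorithm is the number of contractions of the full tensor, each of which takes about $2n^d$ operations. The multilinear Nyström method (MLN) [2, 3] uses $(d+1)r+\ell$ of them. Its sequential version (SMLN), due to Bucci and Hashemi [4], needs only $2r+\ell$, as many as the generalized Nyström method for a matrix [5, 6].

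We ask how much further this can go. For fixed $d\ge3$, as $r\to\infty$ and $n/r\to\infty$, we find the smallest bound $K_d(\alpha)$ on $\rho$ that can be guaranteed with probability tending to one, using $(\alpha+o(1))r$ contractions in one pass and output rank $O(r)$. Theorem 1 gives a formula for every $\alpha$, and Theorem 2 yields the following values.

| Budget | Optimal constant $K_d(\alpha)$ |
|---|---|
| $\alpha\le1$ | $\infty$ |
| $1<\alpha\le2$ | $1+1/(\alpha-1)$ |
| $2<\alpha<4$ | below $1+1/(\alpha-1)$, and above $1$ if $\alpha<3$ |
| $\alpha\ge4$ | $1$ |

In comparison, SMLN has no finite guarantee for $\alpha<2$, and with Gaussian sketches its expected ratio can be asymptotically at least $1+1/(\alpha-2)$ for $\alpha>2$ (Section 7.1).

Cheaper substitutes for the range sketch of SMLN appear in RTSMS [7] and in the Kronecker range finders of [8], but both return to the tensor after sketching it. One-pass modewise sketches are analyzed in [9], with sizes up to constant and logarithmic factors. Counting contractions extends the matrix–vector query model; see [10] and its references. The lower bounds of [11] for sketched least squares are the closest analogue of our argument. We are not aware of an earlier determination of the optimal constant for Tucker approximation in this model.

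The model charges every contraction equally, so it does not measure the savings of sparse or FFT-based sketches. It also does not charge for storage. Our matching algorithm keeps $O(rn^{d-1})$ numbers. This is the order of the first sketching matrix of SMLN, but more than its final sketch. We make no claim about performance at small ranks.

## 2. Notations and preliminaries

We write $\mathcal A_k$ for the mode-$k$ matricization, $\times_k$ for the mode-$k$ product and $\circ$ for the outer product. For a matrix $B$, let $\tau_r(B)^2=\sum_{i>r}\sigma_i(B)^2$. Throughout, $d\ge3$ is fixed, $r\to\infty$ and $n/r\to\infty$. The symbol $o_P(1)$ denotes a quantity that tends to zero in probability, uniformly in the input tensor. Sums over $S$ run over the nonempty subsets of $\{1,\dots,d\}$, and $\lambda_S=\prod_{k\in S}\lambda_k$.

For matrices $U_k$ with orthonormal columns, put $\Pi_k=U_kU_k^T$ and
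$$
\mathcal A^S=\mathcal A\times_{k\in S}(I-\Pi_k)\times_{k\notin S}\Pi_k .
$$
These blocks, together with $\mathcal A^\emptyset$, form an orthogonal decomposition of $\mathcal A$, and
$$
\sum_{k=1}^d\|(I-\Pi_k)\mathcal A_k\|_F^2=\sum_S|S|\,\|\mathcal A^S\|_F^2. \tag{1}
$$

For $y\ge0$ and $b_\pm=(1\pm\sqrt y)^2$, the Marchenko–Pastur law is
$$
\mu_y=(1-y)_+\,\delta_0+\frac{\sqrt{(b_+-x)(x-b_-)}}{2\pi x}\,\mathbf 1_{[b_-,b_+]}(x)\,dx .
$$
Let $G$ be an $s\times r$ standard Gaussian matrix with $s/r\to y$. The empirical spectral law of $G^TG/r$ converges weakly in probability to $\mu_y$. With probability tending to one, its nonzero eigenvalues lie in any given neighborhood of $[b_-,b_+]$ [12]. The law $\mu_y$ is weakly continuous and stochastically increasing in $y$. For $\lambda\sim\mu_y$,
$$
\mathbb E\lambda^{-1}=\begin{cases}1/(y-1),&y>1,\\ \infty,&y\le1,\end{cases}
\qquad
\mathbb E[\lambda^{-1};\lambda>0]=\frac y{1-y}\quad(y<1). \tag{2}
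$$

Finally, let $X$ be Gaussian with $q\ge h+2$ columns, and let $\Pi$ project orthogonally onto the range of $BX$. By [13, Theorem 9.1 and the proof of Theorem 10.5],
$$
\|(I-\Pi)B\|_F^2\le(1+\xi)\,\tau_h(B)^2,\qquad \xi\ge0,\quad \mathbb E\xi\le\frac h{q-h-1}. \tag{3}
$$

## 3. Blended Multilinear Nyström (BMLN)

SMLN touches $\mathcal A$ only through $\mathcal A_1X_1$ and $Y_1^T\mathcal A_1$, where $X_1$ and $Y_1$ have $r$ and $r+\ell$ columns. We make two changes. The factors are found from $o(r)$ contractions, so that almost the whole budget goes to the core. The core is then estimated in several ways, and the estimates are averaged. Both steps use the Boolean sums of Gordon's blending interpolation [14].

Suppose that orthonormal factors $U_k\in\mathbb R^{n\times R}$ are available. Choose an *allocation* $y\in[0,\infty)^d$, and let $Y_k$ have $\lceil y_kR\rceil$ columns with independent $N(0,1/R)$ entries. Rotate the columns $u_{k,i}$ of $U_k$ so that
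$$
U_k^TY_kY_k^TU_k=\operatorname{diag}(\lambda_{k,1},\dots,\lambda_{k,R}),\qquad \lambda_{k,1}\ge\dots\ge\lambda_{k,R},
$$
choosing uniformly among the rotations that do so. For $\lambda_{k,i}>0$, set
$$
v_{k,i}=Y_kY_k^Tu_{k,i}/\lambda_{k,i},\qquad z_{k,i}=u_{k,i}-v_{k,i}.
$$
Then $\Pi_kv_{k,i}=u_{k,i}$, so $\Pi_kz_{k,i}=0$.

For $\mathbf i=(i_1,\dots,i_d)$, write $\lambda(\mathbf i)=(\lambda_{1,i_1},\dots,\lambda_{d,i_d})$. The ideal core entry is $c_{\mathbf i}=\mathcal A\times_{k=1}^du_{k,i_k}^T$. For each $S$ with $\lambda_S(\mathbf i)>0$, we estimate it by
$$
c_{\mathbf i}^S=c_{\mathbf i}-\mathcal A\times_{k\in S}z_{k,i_k}^T\times_{k\notin S}u_{k,i_k}^T. \tag{4}
$$
On expanding $z=u-v$, the term $c_{\mathbf i}$ cancels. Each remaining term contains some $v_{k,i_k}\in\operatorname{range}(Y_k)$, so it can be computed from $\mathcal A\times_kY_k^T$. The error in (4) depends only on the block $\mathcal A^S$.

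Call $y$ *admissible* if no $y_k$ equals $1$ and some $y_k$ exceeds $1$. For such $y$, fix $b$ with $b^{-1}<(1\pm\sqrt{y_k})^2<b$ for all $k$. Let $\Sigma=\prod_k\Sigma_k$, where $\Sigma_k=[b^{-1},b]$ if $y_k>1$ and $\Sigma_k=\{0\}\cup[b^{-1},b]$ otherwise. A *rule* is a continuous map $\theta$ from $\Sigma$ to probability vectors $(\theta_S)_S$ such that $\theta_S(\lambda)=0$ whenever $\lambda_S=0$.

> **Algorithm 1: BMLN.**
>
> **Input:** $\mathcal A$, a rank $r$, an admissible allocation $y$, a rule $\theta$. Put $q=\lceil r^{9/10}\rceil$ and $R=r+q$.
>
> **Sketching.** For each $k$, draw independently $Y_k$ as above, $Z_k\in\mathbb R^{n\times q}$ with $N(0,1/q)$ entries, and a Gaussian $X_k\in\mathbb R^{n^{d-1}\times q}$. Compute $\mathcal A\times_kY_k^T$, $\mathcal A\times_kZ_k^T$ and $\mathcal A_kX_k$.
>
> **Factors.** For each $k$, pick two other modes $j\ne j'$ and form
> $$\Omega_1=(\mathcal A\times_jZ_j^T)_k,\quad \Omega_2=(\mathcal A\times_{j'}Z_{j'}^T)_k,\quad \Omega_3=(\mathcal A\times_jZ_j^T\times_{j'}Z_{j'}^T)_k .$$
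> Let $V_k$ be spanned by eigenvectors for the $r$ largest eigenvalues of $\widehat G=\Omega_1\Omega_1^T+\Omega_2\Omega_2^T-\Omega_3\Omega_3^T$. Let $U_k$ be an orthonormal basis of an $R$-dimensional space containing $V_k$ and $\operatorname{range}(\mathcal A_kX_k)$.
>
> **Core.** Rotate the $U_k$ as above. If some $\lambda(\mathbf i)\notin\Sigma$, return $0$. Otherwise set $\widehat c_{\mathbf i}=\sum_S\theta_S(\lambda(\mathbf i))\,c^S_{\mathbf i}$.
>
> **Output:** $\widehat{\mathcal A}=\widehat{\mathcal C}\times_{k=1}^dU_k$.

BMLN uses $(\sum_ky_k+o(1))r$ contractions. Recovery takes $O(qn^d+r^2n^{d-1})=o(rn^d)$ operations, counting $O(n^3)$ for each eigenproblem. For $y=(\alpha,0,\dots,0)$, the only rule is $\theta_{\{1\}}=1$, and
$$
\widehat{\mathcal A}=\mathcal A\times_1U_1(Y_1^TU_1)^\dagger Y_1^T\times_{k=2}^d\Pi_k. \tag{5}
$$

## 4. Optimal accuracy in the streaming model

A *contraction* is specified by a nonempty set $T$ of modes and an arbitrary tensor $x$ indexed by those modes. It returns $\mathcal A$ contracted with $x$ along $T$. In other words, it is one matrix–vector product with any matricization of $\mathcal A$.

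**Definition.** A *streaming algorithm with budget $\alpha$* is a sequence of randomized algorithms, indexed by $r$, that

- choose at most $(\alpha+o(1))r$ contractions independently of $\mathcal A$, and
- from their results, by any computation, return a tensor of rank $O(r)$ in every mode.

Contractions are linear, so they can be accumulated over a stream of additive updates [15]. MLN, SMLN and BMLN are all of this form.

For $y\in[0,\infty)^d$, let $\lambda_k\sim\mu_{y_k}$ be independent. For positive weights $w=(w_S)_S$ and $\delta\ge0$, put
$$
\Phi_\delta(y,w)=\mathbb E\Big(\delta+\sum_S\frac{\lambda_S}{w_S}\Big)^{-1},\qquad \Phi=\Phi_0\in(0,\infty].
$$
Define
$$
K(y)=\sup_{w>0}\frac{\sum_Sw_S+\Phi(y,w)}{\sum_S|S|\,w_S},\qquad
K_d(\alpha)=\min_{y_1+\dots+y_d\le\alpha}K(y). \tag{6}
$$
For $\delta>0$ the function $\Phi_\delta$ is continuous in $y$, and $\Phi_\delta\uparrow\Phi$ as $\delta\downarrow0$. Thus $K$ is lower semicontinuous and the minimum is attained. Also, $K$ is nonincreasing in each $y_k$.

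**Theorem 1.** *Fix $d\ge3$ and $\alpha>0$, and let $r\to\infty$ with $n/r\to\infty$.*

*(a) Every streaming algorithm with budget $\alpha$ satisfies*
$$
\liminf_{r\to\infty}\ \sup_{\mathcal A}\ \mathbb P(\rho>c)>0\qquad\text{for every }c<K_d(\alpha).
$$

*(b) If $\alpha>1$, the parameters of BMLN can be chosen so that it has budget $\alpha$, output rank at most $(1+o(1))r$, and*
$$
\lim_{r\to\infty}\ \sup_{\mathcal A}\ \mathbb P(\rho>c)=0\qquad\text{for every }c>K_d(\alpha).
$$

## 5. Analysis of BMLN

We treat the factors, the core and the choice of rule in turn. The first step is auxiliary, and we do not optimize $q$. That querying two sides can save a polynomial factor is known for matrix families [10]. The regularization in the proof is borrowed from ridge leverage score analysis [16].

**Lemma 1.** *For each $k$, $\|(I-\Pi_k)\mathcal A_k\|_F^2\le(1+o_P(1))\,\tau_r(\mathcal A_k)^2$.*

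*Proof.* Write $A=\mathcal A_k$, $G=AA^T$, $\tau=\tau_r(A)$, $\nu=\tau^2/r$ and $H=G+\nu I$. Up to the ordering of the modes,
$$
\widehat G-G=-AEA^T,\qquad E=(I-Z_jZ_j^T)\otimes(I-Z_{j'}Z_{j'}^T)\otimes I .
$$
Every matrix $B$ satisfies $\mathbb E\langle I-Z_jZ_j^T,B\rangle^2\le(2/q)\|B\|_F^2$. The second-moment operator of a Kronecker product of independent matrices is the Kronecker product of their second-moment operators. Reshaping $x,x'$ as $n^2\times n^{d-3}$ matrices therefore gives
$$
\mathbb E(x^TEx')^2\le(4/q^2)\|x\|^2\|x'\|^2 .
$$

Put $D=(H^\dagger)^{1/2}(\widehat G-G)(H^\dagger)^{1/2}$. Then $\widehat G-G=H^{1/2}DH^{1/2}$, also when $\tau=0$. Since $\operatorname{tr}(GH^\dagger)\le2r$, summing over the entries gives $\mathbb E\|D\|_F^2\le16r^2/q^2$.

Let $\eta=r^{-1/10}$. Let $h_+$ and $h_-$ count the eigenvalues of $D$ above $\eta$ and below $-\eta$, and put $h=h_++h_-$. Then $\mathbb Eh\le16r^{2/5}$, so $h\le\sqrt r$ with probability tending to one. Separating these eigenvalues, we can write
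$$
\widehat H:=\widehat G+\nu I=H'+L_+-L_-,\qquad(1-\eta)H\preceq H'\preceq(1+\eta)H,
$$
where $L_\pm\succeq0$ have rank at most $h_\pm$.

Let $V_*$ be a leading $r$-dimensional eigenspace of $G$. Put $F=V_k+V_*$ and $F'=F\cap V_k^\perp$, so that $\dim F'\le r$. Denote the $i$th largest eigenvalue by $\gamma_i$, and compression to a subspace by a vertical bar. For $1\le i\le\dim F'-h$, Weyl's inequalities give
$$
\begin{aligned}
(1-\eta)\,\gamma_{i+h}(H|_{F'})&\le\gamma_{i+h}(H'|_{F'})\le\gamma_{i+h_+}(\widehat H|_{F'})=\gamma_{r+i+h_+}(\widehat H|_F)\\
&\le\gamma_{r+i}(H'|_F)\le(1+\eta)\,\gamma_{r+i}(H|_F).
\end{aligned}
$$
The equality holds because $V_k$ is a leading eigenspace of $\widehat H$. With $\kappa=(1+\eta)/(1-\eta)$, summation yields
$$
\sum_{i>h}\gamma_i(G|_{F'})\le\kappa\sum_{i>r}\gamma_i(G|_F)+(\kappa-1)\tau^2 .
$$
Since $V_*\subseteq F$, the sum on the right equals $\tau^2-\operatorname{tr}(G|_{F^\perp})$. Let $B$ be the projection of $A$ onto $V_k^\perp$. Then
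$$
\tau_h(B)^2\le\operatorname{tr}(G|_{F^\perp})+\sum_{i>h}\gamma_i(G|_{F'})\le(2\kappa-1)\tau^2 .
$$
The range of $U_k$ contains $V_k\oplus\operatorname{range}(BX_k)$, and $X_k$ is independent of $B$ and $h$. Apply (3), noting that $\kappa\to1$ and $\sqrt r/q\to0$. ∎

For a rule $\theta$, let $a_S(\lambda)=\theta_S(\lambda)/\sqrt{\lambda_S}$, with $a_S=0$ where $\lambda_S=0$. This function is continuous and bounded on $\Sigma$, because $0$ is isolated in any $\Sigma_k$ that contains it. Put $g_S(\theta)=\mathbb E\,a_S(\lambda)^2$ for independent $\lambda_k\sim\mu_{y_k}$.

**Lemma 2.** *For a fixed admissible $y$ and rule $\theta$, with probability tending to one,*
$$
\|\mathcal A-\widehat{\mathcal A}\|_F^2=\sum_S\big(1+g_S(\theta)+o_P(1)\big)\|\mathcal A^S\|_F^2 .
$$

*Proof.* Condition on the ranges of the $U_k$, which are independent of the $Y_k$. With probability tending to one, all $\lambda(\mathbf i)$ lie in $\Sigma$, and we work on this event. By orthogonality,
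$$
\|\mathcal A-\widehat{\mathcal A}\|_F^2=\sum_S\|\mathcal A^S\|_F^2+\|\mathcal C-\widehat{\mathcal C}\|_F^2 .
$$
If the sum vanishes, every estimate (4) is exact. Otherwise scale $\mathcal A$ so that the sum is $1$.

By rotational invariance, $(u_{k,i})_i$ is a uniformly random orthonormal basis of $\operatorname{range}(U_k)$, independent of the eigenvalues. For $\lambda_{k,i}>0$, put
$$
f_{k,i}=\sqrt{R\lambda_{k,i}}\;z_{k,i}=-\sqrt R\,(I-\Pi_k)Y_k\,\frac{Y_k^Tu_{k,i}}{\sqrt{\lambda_{k,i}}}.
$$
The vectors $Y_k^Tu_{k,i}/\sqrt{\lambda_{k,i}}$ are orthonormal and independent of $(I-\Pi_k)Y_k$. Hence the $f_{k,i}$ are independent standard Gaussian vectors in $\operatorname{range}(U_k)^\perp$, independent of the bases and the eigenvalues. Where $\lambda_{k,i}=0$, let $f_{k,i}$ be a further independent copy. Define
$$
\zeta_{S,\mathbf i}=\mathcal A\times_{k\in S}f_{k,i_k}^T\times_{k\notin S}\big(\sqrt R\,u_{k,i_k}^T\big),\qquad
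e_{\mathbf i}=\sum_Sa_S(\lambda(\mathbf i))\,\zeta_{S,\mathbf i}.
$$
By (4), $\|\mathcal C-\widehat{\mathcal C}\|_F^2=R^{-d}\sum_{\mathbf i}e_{\mathbf i}^2$. We now condition on the eigenvalues.

*Mean.* Isotropy gives $\mathbb E\zeta_{S,\mathbf i}^2=\|\mathcal A^S\|_F^2$. For $S\ne S'$, some $f_{k,i_k}$ occurs in exactly one of $\zeta_{S,\mathbf i}$ and $\zeta_{S',\mathbf i}$, so these are uncorrelated. The conditional mean is therefore
$$
\sum_S\|\mathcal A^S\|_F^2\;R^{-d}\sum_{\mathbf i}a_S(\lambda(\mathbf i))^2=\sum_Sg_S(\theta)\|\mathcal A^S\|_F^2+o_P(1),
$$
by the Marchenko–Pastur law in each mode.

*Variance.* If $x$ is standard Gaussian, or uniform on the sphere of radius $\sqrt R$ in $\mathbb R^R$, then $\mathbb E\|Bx\|^4\le3\|B\|_F^4$. Applying this one mode at a time gives $\mathbb E\zeta_{S,\mathbf i}^4\le3^d$, so $\mathbb Ee_{\mathbf i}^4=O(1)$.

Suppose that $\mathbf i$ and $\mathbf j$ differ in every coordinate. Take new independent variables $t_k$, each distributed as a coordinate of a uniform unit vector in $\mathbb R^R$. Define $\widetilde e_{\mathbf j}$ from $e_{\mathbf j}$ by replacing $u_{k,j_k}$ with
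$$
t_k\,u_{k,i_k}+\sqrt{1-t_k^2}\;u_{k,j_k}.
$$
This vector is uniform and independent of $u_{k,i_k}$, so $\widetilde e_{\mathbf j}$ is independent of $e_{\mathbf i}$.

By multilinearity, $\widetilde e_{\mathbf j}-e_{\mathbf j}$ is a combination of boundedly many of the $\zeta$'s. The coefficients are independent of the $\zeta$'s and are $O(\sum_k|t_k|)$. The difference thus has $L^4$ norm $O(R^{-1/2})$, which gives $\operatorname{Cov}(e_{\mathbf i}^2,e_{\mathbf j}^2)=O(R^{-1/2})$.

At most a fraction $d/R$ of the pairs $(\mathbf i,\mathbf j)$ share a coordinate. So the variance of $R^{-d}\sum_{\mathbf i}e_{\mathbf i}^2$ is $O(R^{-1/2})$, uniformly in $\mathcal A$. Chebyshev's inequality completes the proof. ∎

**Lemma 3.** *If $y$ is admissible and $c>K(y)$, some rule satisfies $1+g_S(\theta)<c|S|$ for all $S$.*

*Proof.* The rules form a nonempty convex set, and each $g_S$ is convex. Hence
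$$
\{x:\ \text{for some rule }\theta,\ x_S>1+g_S(\theta)\text{ for all }S\}
$$
is open, convex and closed under increasing coordinates. Suppose that it omits the point $(c|S|)_S$. A separating hyperplane gives a nonzero $w\ge0$ with
$$
\sum_Sw_S(1+g_S(\theta))\ge c\sum_S|S|w_S\qquad\text{for every rule }\theta .
$$
For $t>0$, put $w_S'=w_S+t$ and take $\theta_S$ proportional to $\lambda_S/w'_S$. Then $\sum_Sw_S'g_S(\theta)=\Phi(y,w')$, so
$$
c\sum_S|S|w_S\le\sum_Sw_S'+\Phi(y,w')\le K(y)\sum_S|S|w_S' .
$$
Letting $t\to0$ gives $c\le K(y)$, a contradiction. ∎

*Proof of Theorem 1(b).* Let $y^*$ attain the minimum in (6). By (2),
$$
K(y^*)\le K(\alpha,0,\dots,0)=1+\frac1{\alpha-1}<\infty. \tag{7}
$$
Some $y_k^*$ is at least $1$, since otherwise all $\lambda_k$ vanish together with positive probability. For small $\varepsilon>0$, the allocation $y=y^*+\varepsilon(1,\dots,1)$ is therefore admissible, and $K(y)\le K_d(\alpha)$.

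Take the rule from Lemma 3 with $c=K_d(\alpha)+\varepsilon$. Lemma 2, identity (1) and Lemma 1 give
$$
\|\mathcal A-\widehat{\mathcal A}\|_F^2\le(c+o_P(1))\sum_S|S|\,\|\mathcal A^S\|_F^2\le(c+o_P(1))\,\Delta_r(\mathcal A)^2 .
$$
This uses at most $(\alpha+d\varepsilon+o(1))r$ contractions. Now let $\varepsilon$ tend to zero sufficiently slowly with $r$. ∎

## 6. The lower bound

For a streaming algorithm, let $s_k$ be the dimension of the span of the vectors that it contracts along mode $k$ alone. The vector $s=(s_1,\dots,s_d)$ may be random. We construct a tensor whose core is unknown exactly to the extent measured by $\Phi_\delta(s/r,w)$, and for which contractions along two or more modes give negligible help.

**Lemma 4.** *Fix $w>0$ and $\delta>0$. There is a random tensor $\mathcal A$ such that every streaming algorithm with a finite budget satisfies*
$$
\Delta_r(\mathcal A)^2\le\sum_S|S|w_S+o_P(1),\qquad
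\|\mathcal A-\widehat{\mathcal A}\|_F^2\ge\sum_Sw_S+\Phi_\delta(s/r,w)-o_P(1).
$$

*Proof.* Let $U_k\in\mathbb R^{n\times r}$ be independent and uniformly distributed with orthonormal columns. Given these, let the blocks of $\mathcal A$ be independent isotropic centered Gaussians in their subspaces, with coordinate variances
$$
\sigma_\emptyset^2=\frac1{\delta r^d},\qquad \sigma_S^2=\frac{w_S}{n^{|S|}r^{d-|S|}}\quad(S\ne\emptyset).
$$
For $S\neq\emptyset$ we have $\|\mathcal A^S\|_F^2=w_S+o_P(1)$, so (1) proves the first claim. For the second, condition on the randomness of the algorithm. All estimates below are uniform in this conditioning.

*Step 1: the blocks outside the core.* Fix $S\ne\emptyset$ and $k\in S$. In orthonormal coordinates, the mode-$k$ matricization of $\mathcal A^S$ is a multiple of a standard Gaussian $p\times p'$ matrix, with $p=n-r$ and $p'\ge r^{d-1}\ge r^2$. With probability tending to one, its squared spectral norm is an $O(1/p+1/p')=o(1/r)$ fraction of its squared Frobenius norm. The same matricization of $\widehat{\mathcal A}^S$ has rank $O(r)$. By the Eckart–Young theorem,
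$$
\|\mathcal A^S-\widehat{\mathcal A}^S\|_F^2\ge w_S-o_P(1). \tag{8}
$$
It remains to compare $\mathcal C=\mathcal A\times_{k=1}^dU_k^T$ with $\widehat{\mathcal C}=\widehat{\mathcal A}\times_{k=1}^dU_k^T$.

*Step 2: reduction to modes of size $O(r)$.* Let $Y_k$ now be an orthonormal basis of the vectors contracted along mode $k$ alone, and put
$$
E_k=\operatorname{range}(U_k)+\operatorname{range}(Y_k).
$$
Let $\mathcal B$ be the orthogonal projection of $\mathcal A$ onto $E_1\otimes\dots\otimes E_d$. It has the same core as $\mathcal A$. The projector onto $E_k$ commutes with $\Pi_k$. Hence, given the $U_k$, the Gaussian tensors $\mathcal B$ and $\mathcal A-\mathcal B$ are independent.

We reveal the $U_k$ and $\mathcal A-\mathcal B$ to the algorithm. Its remaining information consists of the chosen contractions applied to $\mathcal B$.

*Step 3: the single-mode contractions.* Their common kernel in $\bigotimes_kE_k$ is $\bigotimes_kN_k$, where $N_k=\operatorname{range}((I-Y_kY_k^T)U_k)$. Rotate the columns of $U_k$ so that $U_k^TY_kY_k^TU_k=\operatorname{diag}(t_{k,i})$. Almost surely $t_{k,i}<1$. Put
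$$
m_{k,i}=\frac{(I-Y_kY_k^T)u_{k,i}}{1-t_{k,i}},\qquad \lambda_{k,i}=\frac nr\,\frac{t_{k,i}}{1-t_{k,i}} .
$$
The $m_{k,i}$ form a basis of $N_k$, and $\Pi_km_{k,i}=u_{k,i}$. The vectors $(I-\Pi_k)m_{k,i}$ are mutually orthogonal, with squared norms $(r/n)\lambda_{k,i}$.

A kernel element $\mathcal X=\sum_{\mathbf i}x_{\mathbf i}\,m_{1,i_1}\circ\dots\circ m_{d,i_d}$ thus has core $(x_{\mathbf i})$. On this element, the quadratic form of the inverse covariance of $\mathcal B$ equals
$$
\frac{\|\mathcal X^\emptyset\|_F^2}{\sigma_\emptyset^2}+\sum_S\frac{\|\mathcal X^S\|_F^2}{\sigma_S^2}
=r^d\sum_{\mathbf i}x_{\mathbf i}^2\Big(\delta+\sum_S\frac{\lambda_S(\mathbf i)}{w_S}\Big).
$$
Conditioning a Gaussian vector on linear measurements restricts its density to a translate of their kernel. So, given the single-mode contractions, the entries of $\mathcal C$ are independent Gaussians with variances
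$$
r^{-d}\Big(\delta+\sum_S\frac{\lambda_S(\mathbf i)}{w_S}\Big)^{-1}\le\frac1{\delta r^d}. \tag{9}
$$

Before the rotation, represent $U_k$ as $G(G^TG)^{-1/2}$, with $G$ standard Gaussian of size $n\times r$. Since $n/r\to\infty$, we have $\|G^TG/n-I\|_2=o_P(1)$. Moreover, $Y_k^TG$ is standard Gaussian of size $s_k\times r$. It follows that $\max_it_{k,i}=o_P(1)$, and that the $\lambda_{k,i}$ differ uniformly by $o_P(1)$ from the eigenvalues of $(Y_k^TG)^T(Y_k^TG)/r$.

By the Marchenko–Pastur law, the variances (9) sum to $\Phi_\delta(s/r,w)+o_P(1)$. This is uniform over bounded $s/r$, as one sees by passing to subsequences on which $s/r$ converges.

*Step 4: the other contractions.* A contraction of $\mathcal B$ along $T$, with $|T|\ge2$, lies in $\bigotimes_{k\notin T}E_k$, which has dimension $O(r^{d-2})$. Together these contractions supply $O(r^{d-1})$ scalar measurements.

Conditioning on them subtracts a positive semidefinite matrix of rank $O(r^{d-1})$ from the covariance of $\mathcal C$. By (9), this matrix has norm at most $1/(\delta r^d)$, so its trace is $O(1/r)$. The final conditional covariance $\Gamma$ satisfies
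$$
\operatorname{tr}\Gamma\ge\Phi_\delta(s/r,w)-o_P(1),\qquad\|\Gamma\|_2\le1/(\delta r^d).
$$

Given all the information, $\widehat{\mathcal C}$ is fixed. Hence $\|\mathcal C-\widehat{\mathcal C}\|_F^2$ has conditional mean $m\ge\operatorname{tr}\Gamma$ and variance at most $4\|\Gamma\|_2\,m$. By Chebyshev's inequality, it falls below $m-\varepsilon(m+1)$ with probability at most $\|\Gamma\|_2/\varepsilon^2$. Therefore
$$
\|\mathcal C-\widehat{\mathcal C}\|_F^2\ge\Phi_\delta(s/r,w)-o_P(1).
$$
Adding (8) over all nonempty $S$ proves the second claim. ∎

*Proof of Theorem 1(a).* Let $0\le c<K_d(\alpha)$, and suppose that $\sup_{\mathcal A}\mathbb P(\rho>c)\to0$ along a subsequence. Along a further subsequence, the law of $s/r$ converges weakly to a law $\pi$ on $\{y\ge0:\sum_ky_k\le\alpha\}$.

Take $y$ in the support of $\pi$. Since $K(y)>c$, there are $w>0$ and $\delta,\varepsilon>0$ such that
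$$
\sum_Sw_S+\Phi_\delta(y',w)>c\sum_S|S|w_S+\varepsilon
$$
for all $y'$ in an open neighborhood $O$ of $y$. For the random tensor of Lemma 4,
$$
\liminf\mathbb P(\rho>c)\ge\liminf\mathbb P(s/r\in O)\ge\pi(O)>0 .
$$
An average over inputs is at most the supremum over inputs, so this is a contradiction. ∎

## 7. Explicit values of the constant

**Theorem 2.** *For every $d\ge3$:*

1. *$K_d(\alpha)=\infty$ for $\alpha\le1$, and $K_d(\alpha)=1+1/(\alpha-1)$ for $1<\alpha\le2$. For $1<\alpha<2$, the only optimal allocations are the permutations of $(\alpha,0,\dots,0)$.*
2. *$K_d(\alpha)<1+1/(\alpha-1)$ for $\alpha>2$.*
3. *$K_d(\alpha)>1$ for $\alpha<3$, and $K_d(\alpha)=1$ for $\alpha\ge4$.*

*Proof.* Order the coordinates so that $y_1\ge y_2\ge\cdots$. If $y_2<1$, restricting the expectation to the event $\lambda_2=\dots=\lambda_d=0$ gives
$$
\Phi(y,w)\ge w_{\{1\}}\,\mathbb E\lambda_1^{-1}\prod_{k\ge2}(1-y_k). \tag{10}
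$$

*Part 1.* Let $\sum_ky_k\le\alpha\le2$. If $y_1\le1$ and $y_2<1$, then $\Phi=\infty$ by (2) and (10). The only other case with $y_1\le1$ is $y=(1,1,0,\dots,0)$. There $\Phi$ is at least a positive multiple of $\mathbb E(\lambda_1+\lambda_2)^{-1}$. This is infinite, because the densities of $\sqrt{\lambda_1}$ and $\sqrt{\lambda_2}$ are bounded below near zero.

If $y_1>1$, put $t=\sum_{k\ge2}y_k<\alpha-1$. Then (2) and (10) give
$$
\Phi(y,w)\ge w_{\{1\}}\,\frac{1-t}{y_1-1}\ge w_{\{1\}}\,\frac{1-t}{\alpha-1-t}\ge\frac{w_{\{1\}}}{\alpha-1}. \tag{11}
$$
The last inequality is equivalent to $t(2-\alpha)\ge0$. Letting the other weights tend to zero shows that $K(y)\ge1+1/(\alpha-1)$, and (7) attains this value. For $\alpha<2$, equality requires $t=0$ and $y_1=\alpha$.

*Part 2.* Take $y=(\alpha-t,t,0,\dots,0)$ with $0<t<1$. In the sum defining $\Phi$, keep only $S=\{1\}$ when $\lambda_2=0$, and only $S=\{1,2\}$ otherwise. By (2),
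$$
K(y)\le\max\Big\{1+\frac{1-t}{\alpha-1-t},\ \ \frac12+\frac{t}{2(1-t)(\alpha-1-t)}\Big\}.
$$
For $\alpha>2$ and small $t$, both terms are below $1+1/(\alpha-1)$.

*Part 3.* Concentrating $w$ on a singleton shows that $K\ge1$ everywhere. For $y=(2,2,0,\dots,0)$ we have
$$
\Phi(y,w)\le w_{\{1,2\}}\,\mathbb E(\lambda_1\lambda_2)^{-1}=w_{\{1,2\}},
$$
so $K(y)=1$.

Now suppose that $K(y)=1$ and $\sum_ky_k<3$. Then $\Phi(y,w)\le\sum_S(|S|-1)w_S$ for all $w>0$. By (10), this forces $y_2\ge1$, so $t=\sum_{k\ge3}y_k<1$.

Take $w_{\{1,2\}}=1$, let $w_{\{1\}},w_{\{2\}}\to\infty$, and let all other weights tend to zero. Restricting to the event $\lambda_3=\dots=\lambda_d=0$ and using monotone convergence gives $(1-t)\,\mathbb E(\lambda_1\lambda_2)^{-1}\le1$. Thus $(y_1-1)(y_2-1)\ge1-t$, and
$$
\sum_ky_k\ge2+2\sqrt{1-t}+t\ge3,
$$
a contradiction. Since the minimum in (6) is attained, $K_d(\alpha)>1$ for $\alpha<3$. ∎

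### 7.1. Application to SMLN, the number of passes and the processing order

**The distance from SMLN to the optimum.** To have a finite ratio, SMLN must use a rank $R\ge r$, and hence at least $2r$ contractions. In contrast, (5) has a finite constant at every budget above $1$.

For a comparison at $\alpha>2$, let $n\ge N=r^{d-1}$. Take $\mathcal A$ supported on the first $r$ indices in modes $2,\dots,d$, with the $N$ nonzero columns of $\mathcal A_1$ orthonormal. With Gaussian sketches, $\mathcal A\times_1Y_1^T$ almost surely has rank $r$ in each later mode, so the later projections of SMLN fix $\mathcal A$. The output is then the generalized Nyström approximant of $\mathcal A_1$.

For $\ell\ge2$, the expected squared error of that approximant is $1+R/(\ell-1)$ times the squared error of its range finder [5], which here is $N-R$. If $2R+\ell\le(\alpha+o(1))r$, it follows that
$$
\mathbb E\rho=\Big(1+\frac R{\ell-1}\Big)\frac{N-R}{N-r}\ge1+\frac1{\alpha-2}-o(1).
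$$

**The price of a single pass.** With two passes, one can compute the factors as in Algorithm 1, then form $\mathcal A\times_1U_1^T$ and obtain the exact core. By Lemma 1 and (1), this gives $\rho\le1+o_P(1)$ from $(1+o(1))r$ contractions.

Fewer than $r$ contractions never suffice, even adaptively. A Gaussian tensor supported on an $r\times\dots\times r$ block has $\Delta_r=0$, and each contraction reveals at most $r^{d-1}$ linear functionals of its $r^d$ entries. By Theorems 1 and 2, meeting the HOSVD bound in one pass therefore costs asymptotically between three and four times as many contractions as in two passes.

**The processing order.** SMLN lets the user choose which mode comes first. By Theorem 1, randomizing this choice cannot beat $K_d(\alpha)$ with probability tending to one. It does improve the mean. We truncate the mean to discard events of vanishing probability.

**Corollary.** *In the setting of Theorem 1, fix $1<\alpha\le2$ and $M\ge\alpha/(\alpha-1)$. The least value of $\limsup_r\sup_{\mathcal A}\mathbb E\min\{\rho,M\}$ among streaming algorithms with budget $\alpha$ is*
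$$
1+\frac1{d(\alpha-1)} .
$$
*It is attained by (5) with the first mode chosen uniformly at random.*

*Proof.* If mode $k$ comes first, Lemmas 1 and 2 give
$$
\|\mathcal A-\widehat{\mathcal A}\|_F^2\le(1+o_P(1))\,\Delta_r(\mathcal A)^2+\frac{\tau_r(\mathcal A_k)^2}{\alpha-1}.
$$
Averaging over $k$ proves the upper bound.

For the lower bound, take $w_S=1$ on singletons and $w_S=\varepsilon$ otherwise. The proof of Theorem 2(1) shows that $\Phi(y,w)\ge1/(\alpha-1)$ whenever $\sum_ky_k\le\alpha$. The open sets $\{y:\Phi_\delta(y,w)>1/(\alpha-1)-\varepsilon\}$ increase as $\delta\downarrow0$ and cover this compact set of allocations. So one of them contains a neighborhood of it. For that $\delta$, Lemma 4 gives
$$
\rho\ge\frac{d+1/(\alpha-1)}{d}-O(\varepsilon)-o_P(1)
$$
for every algorithm with budget $\alpha$. Let $\varepsilon\to0$. ∎
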